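# A positive effective eigenvalue density for plane-wave transmission through a disordered waveguide without time-reversal symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbation theory obtains the distribution of the plane-wave transmittance $T_n$ by replacing the fluctuating transmission eigenvalues with a fixed density. It is proved from the Dorokhov-Mello-Pereyra-Kumar equation, for broken time-reversal symmetry, that the replacement can be made exact, with a positive measure, at any length and for any number of modes. This effective spectrum moves monotonically towards zero with increasing length, and $\ln T_n$ always has a log-concave density. In the thick-waveguide limit the transmittance is therefore infinitely divisible throughout the crossover from Gaussian to lognormal statistics, and shortening the waveguide adds to it, in distribution, an independent non-negative term. For two incoherent random wavefronts and finitely many modes, the replacement is impossible once the mean conductance is below $1/2$.

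---

The distribution of the power which a plane wave carries through a multi-mode disordered waveguide was found in 1995, in the diffusive regime, by Nieuwenhuizen and Van Rossum [1] and by Kogan and Kaveh [2]. A waveguide with $N$ modes, length $L$, and mean free path $l$ has a transmission matrix $t=u\sqrt\tau\,v$. The diagonal matrix $\tau$ contains the transmission eigenvalues $\tau_k\in(0,1]$. The matrices $u,v$ are uniformly distributed in the unitary group, independently of each other and of $\tau$. The speckle intensity, the plane-wave transmittance, and the conductance are

$$T_{mn}=|t_{mn}|^2,\qquad T_n=\sum_k|v_{kn}|^2\tau_k,\qquad T=\sum_k\tau_k. \tag{1}$$

The ratio $T_{mn}/T_n$ is independent of $T_n$ and distributed as $|u_{11}|^2$. The distributions of $T_n$ and $T_{mn}$ are therefore both fixed by

$$F(s)=\langle(1+sT_n)^{-N}\rangle=\Big\langle\prod_k(1+s\tau_k)^{-1}\Big\rangle. \tag{2}$$

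This is the Laplace transform of the transmitted power for an incident wavefront with independent standard complex Gaussian amplitudes. In the thick-waveguide limit ($N\to\infty$ at fixed $x=L/Nl$) it becomes the Laplace transform of $\mathcal T_n=NT_n$, while $\mathcal T_{mn}=N^2T_{mn}$ becomes $\mathcal T_n$ times an independent exponential variable.

Kogan and Kaveh evaluated Eq. (2) by treating the spectrum as rigid, so that

$$F(s)=\exp\Big[-\int\ln(1+s\tau)\,d\rho(\tau)\Big], \tag{3}$$

with Dorokhov's density $d\rho=d\tau/(2x\tau\sqrt{1-\tau})$ [3]. This is justified for $x\ll1$. Van Langen, Brouwer, and Beenakker [4] then computed $F$ for all $x$, in a thick waveguide without time-reversal symmetry. They found a crossover to lognormal statistics, governed for $x\gg1$ by a single eigenvalue which varies by orders of magnitude from sample to sample.

One would expect such fluctuations to be incompatible with Eq. (3) for any positive $\rho$. Already a single eigenvalue which takes two values $\tau_a,\tau_b$ with equal probability requires the signed measure $\rho=\delta_{\tau_a}+\delta_{\tau_b}-\delta_{(\tau_a+\tau_b)/2}$. At what length, then, does the distribution of $T_n$ cease to have the form of a rigid spectrum?

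We show here that it never does. We assume that there is no absorption and that the eigenvalues obey the Dorokhov-Mello-Pereyra-Kumar (DMPK) equation [5] with broken time-reversal symmetry ($\beta=2$). The waveguide has any length $L>0$. It is taken either alone or in series with one chaotic cavity from the circular unitary ensemble. For every $N$ we prove three statements.

**(I)** *There is a unique positive measure $\rho$ on $(0,1]$ for which Eq. (3) holds for all $s>0$. Its total mass is $N$.*

**(II)** *The effective number $\nu(\tau)=\rho((\tau,1])$ of eigenvalues above $\tau$ is a non-increasing function of $L$, for each $\tau$.*

**(III)** *The probability densities of $\ln T_n$ and $\ln T_{mn}$ are log-concave.*

*For the waveguide alone, all three statements persist in the thick-waveguide limit, where $\rho$ has infinite mass and (III) refers to $\mathcal T_n$ and $\mathcal T_{mn}$.*

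Distributions with a Laplace transform of the form (3) are known in probability theory as generalized gamma convolutions. Thorin [6] introduced them to prove that the lognormal distribution is infinitely divisible. The two ends of the crossover thus belong to this class for unrelated reasons, and (I) says that everything in between does too. The closest earlier results known to us are sufficient conditions on the density of $T_n$. Roynette, Vallois, and Yor [7] showed, in our language, that (III) implies (I) if $N=1$. Behme and Bondesson [8] extended this to any $N$ under a stronger hypothesis, hyperbolic monotonicity of order $N$. Their theorem covers the chaotic cavity on its own, to which we return at the end. For the waveguide we proceed differently, by finding a concavity property of an oscillating function which the DMPK evolution preserves.

We start from the solution of the DMPK equation by Beenakker and Rejaei [9] (see Ref. [10] for a recent treatment). Put $\lambda=1/\tau-1$, and let $K_x(\lambda,\lambda')$ be the kernel of $e^{x\Delta}$, where

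$$\Delta=\partial_\lambda\,\lambda(1+\lambda)\,\partial_\lambda=(1-\tau)D^2-D,\qquad D=\tau\partial_\tau. \tag{4}$$

For $\beta=2$ the transition density from $\{\lambda'_k\}$ to $\{\lambda_k\}$ is a constant, depending on $x$, times $V(\lambda)V(\lambda')^{-1}\det K_x(\lambda_j,\lambda_k')$. Here $V$ is the Vandermonde determinant.

We take the initial density proportional to $V(\tau)^2\prod_k\tau_k^a$, with an integer $a\ge0$. For $a=0$ this describes the chaotic cavity [11]. For $a\to\infty$ all initial eigenvalues tend to 1. Since transfer matrices multiply, the ensemble at length $x$ then converges to that of the waveguide alone. We keep $a$ finite until further notice.

Andréief's integration formula gives the joint density

$$P(\tau_1,\dots,\tau_N)\propto V(\tau)\det[\phi_{j-1}(\tau_k)]_{j,k=1}^N,\qquad \phi_j=\tau^{-N-1}e^{x\Delta}\tau^{M+j}, \tag{5}$$

with $M=N+a+1$. The normalization integral is proportional to $\det\int_0^1\tau^i\phi_j\,d\tau$, which is therefore non-zero. Hence there is a unique linear combination $\psi$ of $\phi_0,\dots,\phi_{N-1}$ with

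$$\int_0^1\tau^i\psi(\tau)\,d\tau=\delta_{i,N-1},\qquad i=0,\dots,N-1. \tag{6}$$

Being orthogonal to all polynomials of degree $\le N-2$, it changes sign at least $N-1$ times.

The divided difference $\chi[\tau_1,\dots,\tau_N]$ of a smooth function $\chi$ equals $\det(1,\tau_k,\dots,\tau_k^{N-2},\chi(\tau_k))/V(\tau)$. A second use of Andréief's formula gives the first equality in

$$\int_0^1\chi\,\psi\,d\tau=\big\langle\chi[\tau_1,\dots,\tau_N]\big\rangle=\frac{\langle\chi^{(N-1)}(T_n)\rangle}{(N-1)!}. \tag{7}$$

The second equality is the Hermite-Genocchi formula, which applies because the weights $|v_{kn}|^2$ are uniform on the simplex. The choice $\chi=1/(z-\tau)$ yields Eq. (2), together with a representation familiar from biorthogonal ensembles [12]:

$$F(-1/z)=z^NG(z),\qquad G(z)=\int_0^1\frac{\psi(\tau)\,d\tau}{z-\tau}. \tag{8}$$

We need two properties of $e^{x\Delta}$. First, it is the transition operator of a one-dimensional diffusion. Its kernel is therefore totally positive, and it does not increase the number of sign changes of a function [13].

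Second, it acts by adding a single-mode waveguide, of random transmittance $\tau'$, at a uniformly random phase $\varphi$. The combined transmittance is $\tau\tau'|1-\sqrt\zeta\,e^{i\varphi}|^{-2}$, with $\zeta=(1-\tau)(1-\tau')$. For a positive integer $j$, the phase average gives

$$\tau^{-j}e^{x\Delta}\tau^j=\big\langle\tau'^{\,j}\,{}_2F_1(j,j;1;\zeta)\big\rangle. \tag{9}$$

The hypergeometric function is $(1-\zeta)^{1-2j}$ times a polynomial, and $1-\zeta\ge\tau'$. All moments of $1/\tau'$ are bounded on finite intervals of $x$. So the function (9) is strictly positive, and all its $\tau$-derivatives are continuous, on the closed strip $x\ge0$, $0\le\tau\le1$. Its $x$-derivatives are continuous as well, because

$$\Delta\tau^j=j(j-1)\tau^j-j^2\tau^{j+1}. \tag{10}$$

In particular, $\psi$ is smooth in $x$ and $\tau$ on this strip.

The main step is the following lemma.

*Lemma 1.* Let $f=e^{x\Delta}[\tau^Mp(\tau)]$, where $p\ne0$ is a real polynomial of degree $\le N-1$. Suppose that $f$ changes sign at least $N-1$ times at $x=x_0$. Then, at $x=x_0$, the function $w=\tau^{-M}f$ has exactly $N-1$ zeros in $[0,1]$, all simple and interior. On each of the $N$ intervals into which they divide $[0,1]$, the ratio $Df/f$ is non-increasing.

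*Proof.* No function of this form has more than $N-1$ sign changes. Hence $w$ has exactly $N-1$ for every $x\le x_0$, and by continuity also up to some $x_1>x_0$. Let $w_+>0$ be the function corresponding to $p=1$. If $w$ vanished at $\tau=0$ or $\tau=1$ for some $x\le x_1$, then one of $w\pm\epsilon w_+$ would have $N$ sign changes for small $\epsilon$, which is impossible. An isolated zero without a sign change is excluded in the same way.

By compactness the zeros stay inside an interval $(\delta,1-\delta)$, on which $\partial_xf=\Delta f$ is uniformly parabolic with smooth coefficients. We apply the Sturm-Angenent theorem [14]: a solution which does not vanish at the ends of the interval has finitely many zeros at each positive time, and their number drops whenever a multiple zero occurs. Here the number is constantly $N-1$, so the zeros are simple for $0<x\le x_0$. They are simple at $x=0$ too, where they are all the roots $r_i\in(0,1)$ of $p$.

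Away from the zeros put $\alpha=Df/f$ and $h=D\alpha$. By Eq. (4), $\partial_x\ln|f|=(1-\tau)(h+\alpha^2)-\alpha$. Applying $D^2$, we find

$$\partial_xh=(1-\tau)D^2h+\big[2(1-\tau)\alpha-1-2\tau\big]Dh+\gamma h-\tau\alpha^2, \tag{11}$$

with $\gamma=2(1-\tau)h-4\tau\alpha-\tau$. Initially $h=-\sum_i\tau r_i/(\tau-r_i)^2\le0$. On the edge $\tau=0$ we have $h=0$.

The function $w^2h=wD^2w-(Dw)^2$ is continuous on $[0,x_0]\times[0,1]$ and strictly negative at the zeros of $w$. The set on which it is non-negative is therefore compact and free of zeros of $w$. On this set $\gamma<C$ for some constant $C$.

Suppose that $h>0$ somewhere. Then $e^{-Cx}h$ attains a positive maximum at a point with $x>0$ and $\tau>0$, and there $\partial_xh\ge Ch$. If $\tau<1$ at this point, then $Dh=0$ and $D^2h\le0$. If $\tau=1$, then $Dh\ge0$, while the coefficients of $D^2h$ and $Dh$ in Eq. (11) are $0$ and $-3$. In both cases Eq. (11) gives $\partial_xh\le\gamma h<Ch$, a contradiction. Hence $h\le0$. ∎

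That the ordinary heat equation preserves log-concavity of positive solutions is classical, as is the use of a maximum principle to prove it [15]. Here the solution oscillates and the diffusion coefficient varies. The argument works because no zeros can merge, and because $1-\tau$ is concave in $\ln\tau$, which gives the last term of Eq. (11) its sign.

The second lemma is a standard device from the theory of orthogonal polynomials. We say that a real measure has at most $N$ sign changes if $[0,1]$ can be cut into at most $N+1$ intervals (single points allowed), on each of which it has one sign.

*Lemma 2.* Let $\sigma\neq0$ be a real measure on $[0,1]$, consisting of a continuous density and possibly an atom at 1. Suppose that it has at most $N$ sign changes and annihilates all polynomials of degree $\le N-2$. Then $\int d\sigma(\tau)/(z-\tau)\ne0$ for non-real $z$.

*Proof.* Choose a non-zero real polynomial $B$ of degree $\le N$, with its zeros at the sign changes, such that $B\,d\sigma\ge0$. If the integral vanishes at $z$, it also vanishes at $\bar z$. The function $B(\tau)/|z-\tau|^2$ is a combination of $1/(z-\tau)$, $1/(\bar z-\tau)$, and a polynomial of degree $\le N-2$, so its integral against $\sigma$ is zero. It follows that $B\,d\sigma=0$. Then $\sigma$ is a single atom, for which the integral does not vanish. ∎

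We apply Lemma 2 to three measures, in which $c$ is an arbitrary real number:

$$\sigma_0=\psi\,d\tau,\qquad \sigma_1=(D+c)\psi\,d\tau-\psi(1)\,\delta_1,\qquad \sigma_2=(\partial_x+c)\psi\,d\tau. \tag{12}$$

Their transforms are $G$, $(z\partial_z+c)G$, and $(\partial_x+c)G$. For $\sigma_1$ this follows from a partial integration. By Eq. (6), all three annihilate the polynomials of degree $\le N-2$. It remains to count their sign changes and to check that they are non-zero.

Lemma 1 applies to $\tau^{N+1}\psi$ at any given length. It shows that $\sigma_0$ has $N-1$ sign changes, and that $\psi(1)\ne0$, so that $\sigma_1\neq0$. It also shows that $D\psi/\psi+c$ is non-increasing on each of the $N$ intervals cut out by the zeros of $\psi$. On each interval, $\sigma_1$ therefore has first the sign of $\psi$ and then the opposite sign (one part may be empty). The atom at 1 fits this pattern. No further change occurs at a zero of $\psi$, since $\psi$ itself reverses sign there. So $\sigma_1$ has at most $N$ sign changes.

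By Eq. (10), the density of $\sigma_2$ is a combination of $\phi_0,\dots,\phi_N$. It evolves from a polynomial of degree $\le N$, so it too has at most $N$ sign changes. If it vanished identically, then $(\partial_x+c)F\equiv0$, and $F(0)=1$ would force $c=0$. This contradicts the DMPK identity $\partial_x\langle T\rangle=-\langle T^2\rangle$ for $\beta=2$ [11].

In view of Eq. (8), Lemma 2 now says that the functions

$$R(s)=-s\,\partial_sF/F,\qquad S(s)=\partial_xF/F \tag{13}$$

are analytic and nowhere real in the half-plane ${\rm Im}\,s>0$. Near the origin $R\simeq s\langle T\rangle$ and $S\simeq s\langle T^2\rangle$. Hence both have a positive imaginary part throughout this half-plane.

The function $R$ is real and analytic for $s>-1$, and $R(0)=0$. Its Nevanlinna representation therefore reads $R=\int s(1+s\tau)^{-1}d\mu(\tau)$, with a finite positive measure $\mu$ on $[0,1]$. Integration gives

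$$\ln F(s)=-\int_{[0,1]}\frac{\ln(1+s\tau)}{\tau}\,d\mu(\tau). \tag{14}$$

The measure is unique, because its moments are determined by the Taylor coefficients of $\ln F$. The inequality ${\rm Im}\,S>0$ means that ${\rm Im}\ln F(s)$ is non-decreasing in $x$ whenever ${\rm Im}\,s>0$.

Both conclusions survive any limit in which $F$ converges to a positive function on $s>0$. Indeed, the mass of $\mu$ is at most $-\ln F(1)/\ln2$. By compactness and uniqueness $\mu$ converges weakly, and $\ln F$ then converges in the upper half-plane as well. We may thus let $a\to\infty$, to obtain the waveguide alone, and afterwards $N\to\infty$.

At finite $N$, with or without the cavity, the joint density of the $\tau_k$ is bounded. Consequently

$$(1+s)^{-N}\le F(s)\le{\rm const}\times[s^{-1}\ln(1+s)]^N.$$

An atom of $\mu$ at 0 would make $F$ decay exponentially, so there is none. Then $d\rho=d\mu/\tau$ satisfies Eq. (3), and its mass is $\lim_{s\to\infty}[-\ln F/\ln s]=N$. This proves (I). Except at atoms of $\rho$, Eq. (3) is inverted by

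$$\nu(\tau)=-\frac1\pi\,{\rm Im}\ln F(-1/\tau+i0). \tag{15}$$

Since $\nu$ is right-continuous, this proves (II).

To prove (III) we return to finite $a$. By Eq. (7), $\psi$ is proportional to the $(N-1)$-th derivative of the density $P$ of $T_n$, in the sense of distributions on the real line. Hence $\sigma_1$ is proportional to the $(N-1)$-th derivative of $(D+c-N+1)P$. By Rolle's theorem, each differentiation of a compactly supported function adds at least one sign change. So $(D+c-N+1)P$ changes sign at most once.

Since $c$ is arbitrary, $T_n^{\,b}P(T_n)$ is unimodal for every real $b$. Choosing $b$ to equalize its values at two given points, we see that $\ln P$ is concave in $\ln T_n$. The density of $\ln T_n$ is $T_nP(T_n)$, which is thus log-concave. For $N\ge2$, the variable $\ln T_{mn}$ differs from $\ln T_n$ by an independent term $y<0$ with the log-concave density $(N-1)e^y(1-e^y)^{N-2}$. Log-concavity is preserved by convolutions and by non-degenerate weak limits, which completes the proof of (III).

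For the thick-waveguide limit we use the limiting function $F$ found in Ref. [4]. Inserting the Legendre expansion of $K_x$, we can write it as

$$F(s)=1-s\int_x^\infty\theta(x')K_{x'}(s,0)\,dx'=s\int_0^x\theta(x')K_{x'}(s,0)\,dx', \tag{16}$$

where $\theta(x)=\sum_{p\ge0}(2p+1)e^{-p(p+1)x}$. The second form holds for $s>0$. It follows from $\int_0^\infty e^{-p(p+1)x}K_x(s,0)\,dx=2Q_p(1+2s)$ and Heine's sum $\sum_p(2p+1)Q_p(z)=1/(z-1)$, with $Q_p$ the Legendre function of the second kind.

The kernel $K_x(s,0)$ is the heat kernel of the hyperbolic plane at distance $r=2\,{\rm asinh}\sqrt s$. Up to factors bounded above and below by positive constants, one has [16]

$$K_x(s,0)\asymp\frac{1+r}{x\sqrt{1+r+x}}\,e^{-(r+x)^2/4x},\qquad \theta(x)\asymp1+\frac1x. \tag{17}$$

Hence $\ln F\sim-(\ln s)^2/4x$ as $s\to\infty$. This decay is slower than exponential and faster than any power, so $\mu$ has no atom at 0 and $\rho$ has infinite mass. It also shows that $\mathcal T_n$ is non-degenerate and has no atom at 0. Statements (I)–(III) therefore hold in the limit.

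They lead to a simple picture of the crossover. A partial integration turns Eq. (3) into

$$\ln F(s)=-\int_0^1\frac{d\tau}{\tau}\,\nu(\tau)\Big(1-\frac1{1+s\tau}\Big). \tag{18}$$

Scatter Poisson points $(\tau,y)$ over $(0,1)\times(0,\infty)$ with intensity $d\tau\,dy/\tau$, and attach to each an independent exponential variable of mean $\tau$. By Eq. (18), the sum of these variables over the points with $y<\nu(\tau)$ is distributed as $\mathcal T_n$. By (II), lengthening the waveguide only removes terms from the sum. In particular, for $L<L'$,

$$\mathcal T_n(L)\overset{d}{=}\mathcal T_n(L')+Y, \tag{19}$$

where $Y\ge0$ is independent of $\mathcal T_n(L')$, and all three variables are infinitely divisible. This identity relates the distributions at two lengths. It does not describe their joint distribution in one growing sample.

Further consequences follow from known properties of generalized gamma convolutions. The class is closed under independent products [17], so it contains $\mathcal T_{mn}$. Its smooth densities are bell-shaped, meaning that the $j$-th derivative changes sign exactly $j$ times for every $j$ [18]. This applies to $P(\mathcal T_n)$ at every length, because the infinite mass of $\rho$ makes $|F(i\omega)|$ decay faster than any power.

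The cumulants of $\mathcal T_n$ are

$$C_j=(j-1)!\int\tau^j\,d\rho=j!\int_0^1\tau^{j-1}\nu(\tau)\,d\tau. \tag{20}$$

All of them are positive and non-increasing in $L$. The Cauchy-Schwarz inequality gives the parameter-free bound $C_1C_3\ge2C_2^2$ at every length, to be compared with the diffusive value $C_1C_3=\frac{12}5C_2^2$. Note that $\rho$ is not the mean eigenvalue density. The first moments agree, but $\int\tau^2d\rho=\langle\sum_k\tau_k^2\rangle+{\rm Var}\,T$.

Equations (15) and (16) determine $\nu$ for any $x$, and its two limits are elementary. In the diffusive regime, Eqs. (16) and (17) give $x\ln F\to-{\rm asinh}^2\sqrt s$ as $x\to0$. This is the result of Refs. [1,2]. The compactness argument used above, applied to $x\mu$, yields

$$x\,\nu(\tau)\to{\rm acosh}\,\tau^{-1/2}\qquad(x\to0), \tag{21}$$

which is the integral of Dorokhov's density.

In the localized regime we put $s=e^{\eta x}$ with $\eta>0$. To exponential accuracy $sK_{x'}\simeq e^{-(r-x')^2/4x'}$, so that $x^{-1}\ln F\to-\frac14[\max(\eta-1,0)]^2$. By (I), $-\ln F$ is convex in $\ln s$, so we may differentiate this limit to get $R(e^{\eta x})\to\frac12\max(\eta-1,0)$. Positivity of $\rho$ also gives, for $b>1$,

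$$R(s/b)-2R(s)/b\le\nu(1/s)\le(1+1/b)R(bs).$$

Taking $b=e^{\epsilon x}$ with $\epsilon$ arbitrarily small, we obtain

$$\nu(e^{-\eta x})\to\tfrac12\max(\eta-1,0)\qquad(x\to\infty). \tag{22}$$

The true eigenvalues crystallize in this regime, at $\eta=1,3,5,\dots$ [11]. The effective spectrum does not. On the logarithmic scale it keeps the small-$\tau$ form $d\tau/2x\tau$ of Dorokhov's density, and localization only removes the part above the typical transmittance $e^{-x}$.

It is instructive to compare with the chaotic cavity on its own ($a=0$, $x=0$). There $T_n$ has a beta distribution [4], so that (I) is a case of Ref. [8]. By Eq. (6), $\psi$ is proportional to the Legendre polynomial $P_{N-1}(2\tau-1)$, and $G$ is proportional to $Q_{N-1}(2z-1)$. Equation (15) and the Wronskian of the Legendre functions on $(-1,1)$ give

$$\frac{d\rho}{d\tau}=\frac{1}{\tau(1-\tau)\,\big[\pi^2P_{N-1}^2(2\tau-1)+4Q_{N-1}^2(2\tau-1)\big]}. \tag{23}$$

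This density is symmetric about $\tau=1/2$ for every $N$. In contrast to the waveguide, the cavity keeps half of its effective spectrum above $1/2$ all the way down to $N=1$.

Finally, we show that the restriction to a single wavefront is essential. Two independent and mutually incoherent Gaussian wavefronts transmit a total power with Laplace transform $F_2(s)=\langle\prod_k(1+s\tau_k)^{-2}\rangle$. Consider the waveguide alone, at finite $N$, and suppose that $F_2$ has the form (3) with a positive measure $\rho_2$ on $(0,1]$. Then $\int\tau\,d\rho_2=2\langle T\rangle$, and the representation continues analytically to $s>-1$. Since $\ln(1+s\tau)\ge\tau\ln(1+s)$, it follows that

$$F_2(-1+\epsilon)\le\epsilon^{-2\langle T\rangle}.$$

On the other hand, the DMPK density is $V(\lambda)^2$ times a continuous and strictly positive heat kernel. The largest eigenvalue therefore exceeds $1-\epsilon$ with probability at least ${\rm const}\times\epsilon$, whence $F_2(-1+\epsilon)\ge{\rm const}/\epsilon$ for small $\epsilon$. The two bounds are incompatible if $\langle T\rangle<1/2$, so in that case no positive $\rho_2$ exists.

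In conclusion, for the DMPK equation without time-reversal symmetry, the rigid-spectrum formula of the diffusive regime becomes exact at every length once Dorokhov's density is replaced by a positive effective measure. In a thick waveguide the crossover from Gaussian to lognormal statistics amounts to the progressive removal of independent exponential contributions. The proof rests on the determinantal form (5), which is special to $\beta=2$. Whether (I)–(III) hold in the presence of time-reversal symmetry remains open.

---

[1] Th. M. Nieuwenhuizen and M. C. W. van Rossum, Phys. Rev. Lett. **74**, 2674 (1995).

[2] E. Kogan and M. Kaveh, Phys. Rev. B **52**, R3813 (1995).

[3] O. N. Dorokhov, Solid State Commun. **51**, 381 (1984).

[4] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **53**, R1344 (1996).

[5] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

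[6] O. Thorin, Scand. Actuarial J. **1977**, 121; L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities* (Springer, New York, 1992).

[7] B. Roynette, P. Vallois, and M. Yor, Probab. Math. Statist. **29**, 181 (2009).

[8] A. Behme and L. Bondesson, Bernoulli **23**, 773 (2017), Theorem 1 and Example 1; arXiv:1507.04017.

[9] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993); Phys. Rev. B **49**, 7499 (1994).

[10] D. Wang and T. Wolfs, arXiv:2610.27532.

[11] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[12] P. Desrosiers and P. J. Forrester, J. Approx. Theory **152**, 167 (2008).

[13] S. Karlin and J. McGregor, Pacific J. Math. **9**, 1141 (1959); S. Karlin, *Total Positivity* (Stanford University Press, 1968).

[14] S. Angenent, J. Reine Angew. Math. **390**, 79 (1988).

[15] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); N. J. Korevaar, Indiana Univ. Math. J. **32**, 603 (1983).

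[16] E. B. Davies and N. Mandouvalos, Proc. London Math. Soc. **57**, 182 (1988).

[17] L. Bondesson, J. Theor. Probab. **28**, 1063 (2015).

[18] M. Kwaśnicki, Trans. Amer. Math. Soc. **373**, 2255 (2020), Corollary 1.2; arXiv:1710.11023.
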